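# Signal estimation under arbitrary norm-preserving time warping: strong consistency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a signal $q$ from $n$ curves $((c_iq+e_i)\circ\gamma_i)\sqrt{\dot\gamma_i}$ with random scales $c_i$, additive noises $e_i$ and time warpings $\gamma_i$. The consistency theorem of Cleveland, Wu and Srivastava for this model assumes i.i.d., centred warpings and an idealised noise with independent values at all times. We allow arbitrary warpings, which may even depend on the noise, and we use noises that exist in $L^2$. The scales are bounded and i.i.d., with known mean. For Ornstein–Uhlenbeck noise with unknown parameters and any $q$ in the Sobolev space $H^1$, we construct an estimator that converges uniformly, almost surely, as $n\to\infty$ with the noise held fixed. The Karcher mean is inconsistent in this setting. For bounded Lipschitz signals sampled on $m$ cells with independent Gaussian errors, we show that the minimax squared $L^2$ risk is of order $n^{-1}+(m\log m)^{-1}$ whenever $n$ is at most polynomial in $m$. Both estimators use only the orbits of the observations.

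**Keywords:** registration; Fisher–Rao framework; time warping; signal estimation; identifiability; minimax rate

**AMS Subject Classifications:** 62G05; 62G20

## 1. Introduction

Repeated recordings of a signal seldom share a time axis, and functional data must usually be registered before they are averaged. In the Fisher–Rao framework (Srivastava et al. 2011), a warping $\gamma$ acts on $h\in L^2[0,1]$ by $(h,\gamma)=(h\circ\gamma)\sqrt{\dot\gamma}$, which preserves the norm. Kurtek, Srivastava and Wu (2011) proved that the resulting Karcher mean recovers a template observed under random warping, scaling and constant vertical shifts.

Cleveland, Wu and Srivastava (2016) added a noise process and considered
$$q_i=(c_iq+e_i,\gamma_i),\qquad i=1,\dots,n. \tag{1}$$
Their Theorem 3.2 states that the mean of the aligned curves converges almost surely to $E(c_1)q$. It assumes that $q$ is Lipschitz and nonzero almost everywhere, that the warpings are i.i.d., and that the Karcher mean of their inverses tends to the identity. The values $e_i(t)$ are taken to be independent, with mean zero and variance $\sigma^2$.

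This noise is an idealisation. If it were jointly measurable, Fubini's theorem would give $E\langle e_i,h\rangle^2=0$ for every $h\in L^2$. Then $e_i=0$ in $L^2$, although $E\|e_i\|^2=\sigma^2$. For genuine Hilbert space noise, means in quotient spaces are typically inconsistent (Devilliers et al. 2017a, 2017b; Miolane, Holmes and Pennec 2017). This bias continues to limit the use of elastic means (Chabassier et al. 2026).

The available positive results rely on additional structure. Bigot and Gadat (2010) treat random shifts with a known law. Chakraborty and Panaretos (2021) treat amplitude variation of rank one under ordinary composition. Wu (2026) develops a penalised alignment designed for noisy data, with a consistency theory for the noise-free case. Smooth warpings of stationary processes can be estimated from one realisation (Clerc and Mallat 2003; Omer and Torrésani 2015). We know of no consistency theorem or rate for (1) with genuine noise and unrestricted warpings.

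In this paper nothing is assumed about the warpings. The scales are bounded and i.i.d., with known mean. We prove two results.

1. **Consistency at fixed noise.** If the noise is a stationary Ornstein–Uhlenbeck process with unknown parameters, every $q\in H^1$ can be estimated uniformly and almost surely (Theorem 3.2). The signal itself is recovered, and not only its orbit. No centring condition or condition on the zeros of $q$ is needed, and $H^1$ contains all Lipschitz functions.
2. **The minimax rate.** If a bounded Lipschitz signal is sampled on $m$ cells with independent Gaussian errors, the minimax risk is of order $n^{-1}+(m\log m)^{-1}$ for $n$ at most polynomial in $m$ (Theorem 4.2). The upper bound extends to a class of known smooth positive error densities (Theorem 4.1).

In exchange, the law of the noise is specified up to one or two parameters. Section 2.3 shows that arbitrary warpings make some restriction on the noise necessary.

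Several tools are borrowed. The first estimator is a minimum distance estimator (Wolfowitz 1957). The second uses iterated bias correction (Hall 1992). It removes a random-walk error in position by exponential weights, an idea used in trace reconstruction (De, O'Donnell and Servedio 2017; Nazarov and Peres 2017). Accumulating position errors also occur in location-unaware sampling (Kumar 2017). In those problems the sampled values are observed. Here neither the values nor the number of cells in a stretch of the curve can be read from an orbit.

Section 2 describes the models and estimators. Section 3 proves consistency, Section 4 gives the rates, and Section 5 concludes. Supporting lemmas are proved in the Appendix.

## 2. Methods

### 2.1. Representation space and noise models

Let $\Gamma$ be the group of increasing bijections of $[0,1]$ that are absolutely continuous together with their inverses. The orbit $[h]$ is the $L^2$ closure of $\{(h,\gamma):\gamma\in\Gamma\}$. The orbits form a separable metric space $\mathcal S$ under the elastic distance $d([g],[h])=\inf_\gamma\|g-(h,\gamma)\|$. For the positive and negative parts of $h$, a change of variables gives
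$$\int_s^t (h,\gamma)_\pm^2=\int_{\gamma(s)}^{\gamma(t)}h_\pm^2. \tag{2}$$
Warping therefore preserves the order and the energies of the positive and negative excursions.

We observe $q_i=(x_i,\gamma_i)$, where $\gamma_1,\dots,\gamma_n\in\Gamma$ are arbitrary and may depend on $x_1,\dots,x_n$. The scales $c_i\ge0$ are i.i.d. and independent of the noise. Their law $\nu$ is unknown and has bounded support. Its mean is known and normalised to $1$. We use two models for $x_i$, each with constant noise variance $\sigma^2>0$ and correlation length $1/m$.

**Model A.** Here $x_i=c_iq+e_i$, where the $e_i$ are i.i.d. centred Gaussian processes with covariance $\sigma^2e^{-m|s-t|}$. Both $\sigma>0$ and $m>0$ are unknown. The signal lies in $H^1$, the space of absolutely continuous functions with square-integrable derivative.

**Model B.** Here $m$ is a known integer, and on the cell $[j/m,(j+1)/m)$ the curve $x_i$ equals
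$$X_{ij}=f_i(j/m)+\sigma\xi_{ij},\qquad f_i=c_iq.$$
The $\xi_{ij}$ are i.i.d. with mean $0$, variance $1$ and finite moments of all orders. Their density $p$ is known, positive and infinitely differentiable, with $\int|p'|<\infty$. For a known $M\ge1$, the unknown $\sigma$ lies in $[1/M,M]$. Each $f_i$ lies in the class $\mathcal L(M)$ of functions whose supremum norm and Lipschitz constant are at most $M$.

### 2.2. Estimation method

**Model A.** Let $\phi_1,\phi_2,\dots$ enumerate the finite products of the functions $[x]\mapsto e^{-d([x],[h])}$, with $h$ in a countable dense subset of $L^2$. This class is closed under products and generates the Borel sets of $\mathcal S$. Hence
$$\mathcal D(P,P')=\sum_{r\ge1}2^{-r}\Big|\int\phi_r\,d(P-P')\Big|$$
is a metric on probability laws on $\mathcal S$.

Write $\eta=(q,\nu,\sigma,m)$, and let $P_\eta$ be the law of $[x_1]$. For $M=1,2,\dots$, let $\mathcal K_M$ be the set of $\eta$ such that $\|q\|^2+\|\dot q\|^2\le M^2$, $\nu$ is a law on $[0,M]$ with mean $1$, and $\sigma,m\in[1/M,M]$. This set is compact when signals converge uniformly and laws converge weakly.

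*Algorithm A.*

1. Form the empirical law $\hat P_n$ of $[q_1],\dots,[q_n]$.
2. Choose $\hat M$ and $\hat\eta\in\mathcal K_{\hat M}$ that minimise $\mathcal D(\hat P_n,P_\eta)+Mn^{-1/4}$ to within $n^{-1/2}$.
3. Return the signal component $\hat q$ of $\hat\eta$.

The choice in step 2 can be made measurably from countable dense subsets of the $\mathcal K_M$.

**Model B.** Consider one curve and drop the index $i$. Call $j\ge1$ a *start* if $X_{j-1}<0<X_j$. A *cycle* runs from one start up to the cell before the next, so it consists of a positive run followed by a negative run. Let $R^+$ and $R^-$ be the sums of $X_j^2$ over these runs, and let $L$ be the number of cells in the cycle. By (2), $R^+$ and $R^-$ are observable for every warping, whereas $L$ need not be. Beginning at the first start, group the cycles into *blocks* of $k=\lceil m^{1/10}\rceil$ cycles.

The estimator is calibrated in the *frozen model*, in which $f$ is a constant $\mu$ and the cycles are i.i.d. Put
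$$\vartheta=(\mu,\sigma),\qquad \Theta=[-M,M]\times[1/M,M],\qquad \ell(\vartheta)=E_\vartheta L.$$
Call a function of $\vartheta$ *regular* if it is a polynomial in $1/k$ whose coefficients are fixed smooth functions on $\mathbb R\times(0,\infty)$. Lemma A.4 attaches to each regular $\phi$ a statistic $\hat\phi$ computed from the energies in one block. Uniformly on $\Theta$, for every $s\ge1$, it satisfies
$$|\hat\phi|\le C,\qquad E_\vartheta\hat\phi=\phi+O(k^{-10}),\qquad E_\vartheta|\hat\phi-\phi|^s=O(k^{-s/2}). \tag{3}$$
Let $T$ be the number of cells in the block, and let $D=k\hat\ell-T$ be the error in estimating it. The same lemma provides regular functions $u,v$ such that
$$E_\vartheta D^2=kv+O(k^{-8}),\qquad E_\vartheta(TD+T^2/2)=k^2u+O(k^{-8}). \tag{4}$$

*Algorithm B.*

1. For each completely observed block $b$ and each frequency $\theta$, compute
$$W_b=\exp(\mathrm i\theta k\hat\ell+\theta^2k\hat v/2),\qquad Y_b=k\,\widehat{\mu\ell}+\mathrm i\theta k^2\,\widehat{\mu u}.$$
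2. For curve $i$, form $S_i(\theta)=\sum_bY_b\prod_{r<b}W_r$, summing over its completely observed blocks.
3. With $\bar S=n^{-1}\sum_iS_i$, return
$$\hat f(t)=\frac{\bar S(0)}m+\frac2m\sum_{l=1}^{K-1}\operatorname{Re}\bar S(\pi l/m)\cos(\pi lt).$$

The cut-off $K$ is specified in the proof of Theorem 4.1. The phase of $W_b$ advances an estimated clock. Its modulus compensates for the blur caused by the errors of that clock.

### 2.3. Illustration

We first show that the Karcher mean fails in Model A. Take $q\equiv a>0$ and $c_i=1$. For a unit vector $h$, put $\Psi(h)=n^{-1}\sum_i\sup_\gamma\langle x_i,(h,\gamma)\rangle$. Following Devilliers et al. (2017b), write, for $r\ge0$,
$$n^{-1}\sum_id^2([q_i],[rh])=n^{-1}\sum_i\|x_i\|^2-2r\Psi(h)+r^2.$$
Any Karcher mean therefore has norm at least $\Psi(1)$. Since $\sqrt{\dot\gamma}$ ranges over all positive unit vectors,
$$\Psi(1)\ge n^{-1}\sum_i\|(x_i)_+\|\ge n^{-1}\sum_i\int(x_i)_+\longrightarrow E(a+e_1(0))_+>\|q\|$$
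almost surely. The mean of the curves optimally aligned to a Karcher mean has at least the norm of that Karcher mean. Both are inconsistent for every $\sigma$ and $m$.

Next, suppose that a bounded noise leaves every $x_i$ positive and that its law is invariant under time reversal. Each $x_i$ can then be warped into the constant $\|x_i\|$, and no estimator can distinguish $q(t)$ from $q(1-t)$. Recovery under arbitrary warpings thus needs a condition on the noise. In both of our models, the noise can change the sign of the curve.

## 3. Consistency theory on signal estimation

This section concerns Model A. The Cameron–Martin space of the noise is $H=H^1$, with
$$2m\sigma^2|h|_H^2=Q(h)+m^2\|h\|^2,\qquad Q(h)=\|\dot h\|^2+m\{h(0)^2+h(1)^2\}. \tag{5}$$
Call $h\in H$ a *ground state* if it is the unique minimiser of $|\cdot|_H$ over $\{g\in H:d([g],[h])=0\}$. The idea of the proof is that a very large excursion pattern is most likely produced by a multiple of its ground state. The probability of that pattern then measures a linear functional of $q$.

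### 3.1. Estimation in the quotient space

**Theorem 3.1.** *In Model A, the law $P_\eta$ of the orbit determines $\sigma$, $m$ and $q$.*

*Proof.* We identify the noise parameters, then a multiple of $q$, and finally the multiplier.

*Step 1.* By (5), the eigenfunctions $\varphi_j$ of the covariance solve $-h''=\omega^2h$ with $h'(0)=mh(0)$ and $h'(1)=-mh(1)$. The eigenvalues are
$$\lambda_j=\frac{2m\sigma^2}{m^2+\omega_j^2},\qquad \omega_j=(j-1)\pi+2\arctan(m/\omega_j),\qquad j\ge1.$$
The orbit determines $\|x_1\|$, and for $s\ge0$,
$$Ee^{-s\|x_1\|^2/2}=\prod_j(1+s\lambda_j)^{-1/2}\int e^{-c^2\psi_q(s)}\,d\nu(c),\qquad \psi_q(s)=\frac12\sum_j\frac{s\langle q,\varphi_j\rangle^2}{1+s\lambda_j}. \tag{6}$$
Since $\psi_q\le|q|_H^2/2$, the integral is bounded away from zero. Since $\lambda_j\sim2m\sigma^2/(\pi j)^2$, the logarithm of (6) is asymptotic to $-\frac12(2m\sigma^2s)^{1/2}$ as $s\to\infty$. This determines $m\sigma^2$.

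Because $\nu$ has bounded support, the supremum of those $s$ with $Ee^{s\|x_1\|^2/2}<\infty$ is $1/\lambda_1$. Hence $m^2+\omega_1^2$ is determined. It is strictly increasing in $m$, because $\omega_1\tan(\omega_1/2)=m$ with $0<\omega_1<\pi$. So $m$ and $\sigma$ are determined.

*Step 2.* The law of $[e_1]$ and the ground states are now known. For each ground state $h$, Lemma A.3 expresses
$$V(h)=\max_{c\in\operatorname{supp}\nu}c\,\langle h,q\rangle_H$$
in terms of $P_\eta$. The function $-h$ is also a ground state. With $c^*=\max\operatorname{supp}\nu$, we have
$$V(h)_+-V(-h)_+=\langle h,c^*q\rangle_H.$$
The ground states span a dense subspace of $H$ by Lemma A.2. Therefore $g=c^*q$ is determined.

*Step 3.* If $g=0$, then $q=0$. Otherwise $\psi_g$ is known, continuous and strictly increasing, and $c^2\psi_q=(c/c^*)^2\psi_g$. Thus (6) gives the Laplace transform of the bounded variable $(c_1/c^*)^2$ on an interval. This determines its law, and hence $E(c_1/c^*)=1/c^*$. Finally, $q=g/c^*$. ∎

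### 3.2. Estimation of the underlying signal

**Theorem 3.2.** *In Model A, let $q\in H^1$, let $\sigma,m>0$ be fixed, and let the scales be bounded and i.i.d. with mean $1$. For arbitrary warpings, Algorithm A satisfies*
$$\sup_{t\in[0,1]}|\hat q(t)-q(t)|\longrightarrow0\qquad\text{almost surely as }n\to\infty.$$

*Proof.* The orbits $[q_i]=[x_i]$ are i.i.d. with law $P_\eta$, whatever the warpings. Choose $M_0$ with $\eta\in\mathcal K_{M_0}$, and put $\epsilon_n=\mathcal D(\hat P_n,P_\eta)$.

Jensen's inequality and the moment bound for averages of bounded variables give $E\epsilon_n^8\le Cn^{-4}$. Hence $\sum_nE(n^{1/4}\epsilon_n)^8<\infty$, and $n^{1/4}\epsilon_n\to0$ almost surely. By construction,
$$\mathcal D(\hat P_n,P_{\hat\eta})+\hat Mn^{-1/4}\le\epsilon_n+M_0n^{-1/4}+n^{-1/2}.$$
It follows that $\hat M\le M_0$ eventually and that $\mathcal D(P_{\hat\eta},P_\eta)\to0$.

The map $\eta'\mapsto P_{\eta'}$ is continuous on the compact set $\mathcal K_{M_0}$. Every limit point $\eta'$ of $\hat\eta$ thus has $P_{\eta'}=P_\eta$. By Theorem 3.1, its signal component is $q$. ∎

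## 4. Rates of convergence

This section concerns Model B. Put $\Lambda=\log\{e+\min(n,m)/\sqrt m\}$.

### 4.1. Upper bound

The curves need not be proportional to one another for the following bound.

**Theorem 4.1.** *In Model B, let $f_1,\dots,f_n\in\mathcal L(M)$ be arbitrary deterministic functions with average $\bar f$. For all $n,m\ge1$ and arbitrary warpings, Algorithm B satisfies*
$$E\|\hat f-\bar f\|^2\le C\Big\{(nm)^{-2/3}+\frac1{m\Lambda}\Big\},$$
*where $C$ depends only on $M$ and $p$.*

*Proof.* For $m$ below a constant, take $\hat f=0$. Otherwise, let $C_1$ and $\delta_m=k^2(\log m)^2/m$ be as in Lemma A.6, and choose
$$K=\lceil(nm)^{1/3}\rceil\ \text{ if }n\le\sqrt m,\qquad K=\big\lceil\{m\Lambda/(20C_1)\}^{1/2}\big\rceil\ \text{ otherwise}.$$
The $S_i$ are independent because they depend only on the $x_i$. Integration by parts shows that the tail of the cosine series of $\bar f$ has squared norm at most $CK^{-2}$. Lemma A.6 and Parseval's identity give
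$$E\|\hat f-\bar f\|^2\le CKe^{C_1(K-1)^2/m}\{(nm)^{-1}+\delta_m^2\}+CK^{-2}.$$

In both cases the exponential is at most $Cm^{1/40}$, and $K\delta_m^2\le Cm^{-11/10}(\log m)^5$. The term containing $\delta_m$ is therefore $O(1/(m\log m))$.

If $n\le\sqrt m$, the exponential is bounded and the other terms are $O((nm)^{-2/3})$. If $n>\sqrt m$, put $y=\min(n,m)/\sqrt m\ge1$. The other terms are then at most
$$C\frac{(e+y)^{1/20}\sqrt\Lambda}{my}+\frac C{m\Lambda}\le\frac{C'}{m\Lambda}.\qquad∎$$

### 4.2. Minimax optimality

Take $\sigma=1$ and standard Gaussian errors. Let $\mathcal R$ be the infimum over all estimators of the supremum of $E\|\hat q-q\|^2$. The supremum is over $q\in\mathcal L(1)$, laws $\nu$ on $[0,2]$ with mean $1$, and all ways of choosing the warpings. Define $\mathcal R_1$ in the same way with $c_i\equiv1$.

**Theorem 4.2.** *Fix $A\ge1$ and $\epsilon>0$. For all sufficiently large $m$ and all $n\le m^A$, the following hold, with constants depending only on $A$ and $\epsilon$.*

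*(a) $\mathcal R\asymp n^{-1}+(m\log m)^{-1}$.*

*(b) $\mathcal R_1\asymp(nm)^{-2/3}+(m\log m)^{-1}$, provided $n\le\sqrt m$ or $n\ge m^{1/2+\epsilon}$.*

*The lower bounds remain valid when the warpings are i.i.d., independent of the $x_i$, and drawn from a particular known law under which $1/3\le\dot\gamma\le9/8$.*

*Proof.* *Upper bounds.* Part (b) follows from Theorem 4.1. For (a), condition on the scales and use $E\|\bar f-q\|^2\le1/n$. If $n\le m$, both terms in Theorem 4.1 are at most $1/n$. If $n>m$, then $\Lambda\asymp\log m$ and $(nm)^{-2/3}\le m^{-4/3}$.

*The warpings.* Let $J=\lfloor m/8\rfloor$ and $N=m-3J$. Draw $l_1,\dots,l_J$ independently and uniformly from $\{1,2\}$. From left to right, divide the cells into

- $J$ groups of sizes $l_1,\dots,l_J$;
- $N$ single cells;
- $J$ groups of sizes $3-l_1,\dots,3-l_J$.

Cut each of the $2J$ outer groups into two pieces. A group of size two is cut at its cell boundary. A group of size one is cut at an independent relative position $U$, uniform on $[1/3,2/3]$. Together with the single cells, this gives $m+J$ pieces. Let $\gamma$ map $m+J$ equal intervals affinely onto these pieces, in order. Its slopes lie in $[1/3,9/8]$.

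Observing $(x,\gamma)$ is equivalent to observing the $N$ middle values and one vector in $\mathbb R^2$ for each outer group. This vector is $(X,X')$ for a group of two cells, and $(\sqrt U X,\sqrt{1-U}X)$ for a group of one cell.

*The term $(m\log m)^{-1}$.* Take $c_i=1$ and $q^\pm=\frac12\pm g$, where
$$g(t)=\frac{b(t)\cos(\theta mt)}{2\theta m},\qquad\theta=\Big(\frac{A'\log m}m\Big)^{1/2}. \tag{7}$$
Here $b$ is a fixed nonzero smooth function supported in $(1/3,2/3)$, with $|b|\le1$, and $A'$ is chosen below. For large $m$, we have $q^\pm\in\mathcal L(1)$ and $\|q^+-q^-\|^2\asymp(m\log m)^{-1}$.

All outer cells have mean $1/2$ under both hypotheses. Let $P_1$ and $P_2$ be the laws of the vectors produced by groups of sizes one and two. The law $P_1$ has a density, and $P_2$ has an everywhere positive density. Given $l_r$, the $r$th left and right groups have joint law
$$Q_1=P_1\otimes P_2\quad\text{or}\quad Q_2=P_2\otimes P_1.$$
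These laws are not mutually singular, since both dominate $P_1\otimes P_1$. We can therefore write $Q_l=\kappa Q_0+(1-\kappa)Q_l'$, with a common law $Q_0$ and an absolute constant $\kappa\in(0,1)$.

Generate the outer vectors from these mixtures. Reveal the vectors, the mixture components used, and the values $l_r$ for the pairs not drawn from $Q_0$. This information has the same law under both hypotheses. Given it, the offset $\Delta=\sum_rl_r$ of the middle cells is a constant plus a $\mathrm{Binomial}(B,1/2)$ variable, where $B$ counts the pairs drawn from $Q_0$.

Outside an event of probability $e^{-cm}$, we have $B\ge\kappa J/2$. Then, conditionally and with an absolute constant $c_0>0$,
$$|Ee^{\mathrm iy\Delta}|=|\cos(y/2)|^B\le e^{-c_0my^2},\qquad|y|\le\pi. \tag{8}$$
The middle values are $\frac12\pm g((\Delta+j)/m)+z_j$ for $0\le j<N$. The standard Gaussian vector $z$ is independent of $\Delta$ and of the revealed information.

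Take $A'=4(A+1)/c_0$. By Lemma A.7, the two laws of one curve are at total variation distance $O(m^{-A-1})$. For $n\le m^A$ curves the distance is $O(1/m)$. The two-point bound (Tsybakov 2009, Chapter 2) gives $\mathcal R\ge\mathcal R_1\ge c/(m\log m)$.

*The remaining terms.* Our warpings are independent of the $x_i$, so it suffices to prove these bounds with the $x_i$ observed.

For $n\le m$, let $K=\lceil(nm)^{1/3}\rceil$. Add to the constant $1/2$ any subset of $K$ disjoint triangular bumps of width $1/K$ and height $1/(2K)$. Each bump has squared norm $1/(12K^3)$, and switching it changes the law by Kullback–Leibler divergence at most $nm/(4K^3)\le1/4$. Assouad's lemma (Tsybakov 2009, Chapter 2) gives $\mathcal R_1\ge c(nm)^{-2/3}$. For $n>m$, this term is dominated by $(m\log m)^{-1}$.

Finally, put $h=1/(4\sqrt n)$. Compare $q\equiv1/2$, with $c_i$ uniform on $\{1/2,3/2\}$, to $q\equiv(1+h)/2$, with $(1+h)c_i$ equal to $1/2$ or $3/2$ with probabilities $1/2-h$ and $1/2+h$. Both scale laws have mean $1$. The products $c_iq$ take the same two values, and the total divergence is at most $4nh^2=1/4$. Hence $\mathcal R\ge c/n$. ∎

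## 5. Discussion and conclusion

The inconsistency of the Karcher mean in model (1) does not reflect a lack of information. Under Ornstein–Uhlenbeck noise, the law of the orbits determines the signal together with its time axis. In the sampled Gaussian model with random scales, and in the polynomial range of $n$, the rate $1/n$ is attainable exactly when $n=O(m\log m)$. With equal scales and $n\le\sqrt m$, arbitrary warpings cost only a constant factor compared with known warpings.

Several limitations remain. Theorem 3.2 gives no rate and does not cover unbounded scales or general stationary noise. In Theorem 4.2(b), the bounds can differ by a factor $\log m$ when $n$ lies between $\sqrt m$ and $m^{1/2+o(1)}$. We have not determined the rate for superpolynomial $n$. The lower bound uses piecewise linear warpings and is not claimed for smooth ones. The algorithms are designed for the theory and have not been tested numerically.

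## Appendix. Detailed proofs

### A.1. Lemmas for the consistency theory

Fix a partition $0=t_0<\dots<t_J=1$ with $J\ge2$, and put $\ell_j=t_j-t_{j-1}$. For an interior interval, set $\omega_j(\ell)=\pi/\ell$. For $j\in\{1,J\}$, let $\omega_j(\ell)$ be the positive solution of
$$\ell\omega=\pi/2+\arctan(m/\omega).$$
On the $j$th interval, define
$$h(t)=(-1)^{j-1}\frac{\sin(\omega_j|t-t_j^*|)}{\omega_j},\qquad\omega_j=\omega_j(\ell_j),$$
where $t_j^*$ is an endpoint of that interval lying in $(0,1)$.

**Lemma A.1.** *The function $h$ is a ground state.*

*Proof.* Let $\mathcal E_j$ be the energy of $h$ on the $j$th interval. Suppose that $g\in H$ and $(g,\gamma_r)\to h$ in $L^2$. Along a subsequence, $\gamma_r(t_j)\to s_j$ for each $j$. By (2), $(-1)^{j-1}g\ge0$ on $[s_{j-1},s_j]$, and $g$ has energy $\mathcal E_j$ there. The $s_j$ are thus strictly increasing, and continuity gives $g(s_j)=0$ for $0<j<J$.

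The number $\omega_j(\ell)^2$ is the least eigenvalue of $-d^2/dt^2$ on an interval of length $\ell$. The boundary conditions are Dirichlet at interior endpoints, and the Robin conditions associated with $Q$ at $0$ and $1$. Consequently
$$Q(g)\ge\sum_j\mathcal E_j\,\omega_j(s_j-s_{j-1})^2. \tag{A1}$$
Equality holds only if $g$ is a principal eigenfunction on each interval, and it holds for $g=h$.

Each $\omega_j(\ell)^2$ is strictly convex. This is clear for interior intervals. For the end intervals, $\ell=\{\pi/2+\arctan(m/\omega)\}/\omega$ is a product of positive, decreasing, convex functions of $\omega$. Its inverse is therefore decreasing and convex, and the square of the inverse is strictly convex.

Put $a_j=\ell_j$ for interior intervals and $a_j=\ell_j+m/(m^2+\omega_j^2)$ for end intervals. Direct integration and implicit differentiation give
$$\mathcal E_j=\frac{a_j}{2\omega_j^2},\qquad(\omega_j^2)'(\ell_j)=-\frac{2\omega_j^2}{a_j}.$$
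The product of these two quantities is $-1$ for every $j$. Hence $(\ell_j)$ is the unique minimiser of the right side of (A1) over positive lengths summing to $1$. So $Q(g)\ge Q(h)$, with equality only for $g=h$. Since $\|g\|=\|h\|$, the claim follows from (5). ∎

**Lemma A.2.** *The ground states span a dense subspace of $H$.*

*Proof.* Let $H'$ be their closed span. Fix $[a,b]\subset(0,1)$, and take partitions that contain $[a,b]$ as one interval and whose other intervals shrink to zero length. The functions of Lemma A.1 satisfy $|\dot h|\le1$, and $|h|\le2\ell_j/\pi$ on the $j$th interval. Up to sign, they converge uniformly, and weakly in $H$, to a nonzero multiple of the arc
$$\sin\{\pi(t-a)/(b-a)\}\,1_{[a,b]}(t).$$
Since $H'$ is weakly closed, it contains every such arc.

Any smooth function with compact support in $(0,1)$ is the $H$-limit of its convolutions with narrow normalised arcs. These convolutions lie in $H'$. Thus $H'$ contains every $g\in H$ with $g(0)=g(1)=0$.

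Finally, the ground states with $J=2$ and $J=3$ have boundary values with signs $(+,-)$ and $(+,+)$. These two vectors span $\mathbb R^2$, so $H'=H$. ∎

We use two standard facts about a centred Gaussian vector $G$ in a separable Banach space with Cameron–Martin space $H$.

- For $q\in H$, the law of $G+cq$ has density $\exp(cw-c^2|q|_H^2/2)$ with respect to that of $G$. Here $w\sim N(0,|q|_H^2)$ is the Paley–Wiener integral of $q$ (Bogachev 1998, Section 2.4).
- As $r\to\infty$, $G/r$ satisfies the large deviation principle with speed $r^2$ and rate function $|\cdot|_H^2/2$, whose level sets are compact (Deuschel and Stroock 1989, Section 3.4).

**Lemma A.3.** *Let $h$ be a ground state, and put $A_{r,\delta}=\{x:d([x/r],[h])\le\delta\}$. Then*
$$\lim_{\delta\downarrow0}\ \limsup_{r\to\infty}\left|\frac1r\log\frac{P(x_1\in A_{r,\delta})}{P(e_1\in A_{r,\delta})}-\max_{c\in\operatorname{supp}\nu}c\langle h,q\rangle_H\right|=0.$$

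*Proof.* The ratio equals $E\{F(w)\mid e_1\in A_{r,\delta}\}$, where
$$F(y)=\int e^{cy-c^2|q|_H^2/2}\,d\nu(c).$$
The function $F$ is nondecreasing, and $r^{-1}\log F(ry)\to\max_{c\in\operatorname{supp}\nu}cy$. Put $a=\langle h,q\rangle_H$ and $I=|h|_H^2/2$.

Apply the large deviation principle to $(e_1,w)$ in $C[0,1]\times\mathbb R$. Its rate function is $|g|_H^2/2$ at points $(g,\langle g,q\rangle_H)$, and is infinite elsewhere. Since $A_{1,\delta}$ contains a neighbourhood of $h$,
$$P(e_1\in A_{r,\delta})\ge e^{-r^2(I+o(1))}.$$

Fix $\epsilon>0$. The closed sets $\{(g,y):d([g],[h])\le\delta,\ |y-a|\ge\epsilon\}$ decrease as $\delta\downarrow0$. Their intersection contains no point of rate at most $I$, because $h$ is a ground state. By compactness of the level sets, the infimum of the rate on these sets exceeds $I$ for all small $\delta$. For such $\delta$, the event
$$B=\{e_1\in A_{r,\delta},\ |w/r-a|\ge\epsilon\}$$
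has probability at most $e^{-r^2(I'+o(1))}$ with $I'>I$.

All moments of $F(w)$ are finite. By Hölder's inequality, $E\{F(w)1_B\}$ obeys a bound of the same form. For large $r$, the ratio therefore lies between
$$\tfrac12F(r(a-\epsilon))\qquad\text{and}\qquad F(r(a+\epsilon))+O(e^{-cr^2})$$
for some $c>0$. Take logarithms, divide by $r$, and let $\epsilon\downarrow0$. ∎

### A.2. Lemmas for the upper bound

Constants in this subsection depend only on $M$ and $p$.

**Lemma A.4.** *For each regular $\phi$, there is a function $\hat\phi$ of the energies in a block that satisfies (3). There are regular $u,v$ that satisfy (4).*

*Proof.* Put $a=\mu/\sigma$ and $\alpha=P(a+\xi>0)$. In the frozen model, the two run lengths are independent geometric variables with means $1/(1-\alpha)$ and $1/\alpha$. Thus $\ell=1/\{\alpha(1-\alpha)\}$, and
$$\rho(\vartheta):=E_\vartheta(R^+,R^-)=\sigma^2\ell\,\big(E(a+\xi)_+^2,\ E(a+\xi)_-^2\big).$$
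The ratio of the two coordinates is a function of $a$ with positive derivative. For fixed $a$, both coordinates are proportional to $\sigma^2$. Hence $\rho$ is a diffeomorphism onto an open set.

Every mixed moment of $Z=(R^+,R^-,L)$ is smooth in $\vartheta$. Indeed, it is a polynomial in $1/\alpha$, $1/(1-\alpha)$ and the smooth functions $E(\mu+\sigma\xi)_\pm^{2s}$.

Let $\bar Z=(\bar R,\bar L)$ be the average over a block. Let $\Phi$ be a smooth function whose derivatives have polynomial growth. Expand $\Phi(\bar Z)$ about $EZ$ to order $19$. The remainder has expectation $O(k^{-10})$, since $E|\bar Z-EZ|^s=O(k^{-s/2})$ for every $s\ge1$. The central moments of $\bar Z$ of positive order are polynomials in $1/k$ with smooth coefficients and no constant term. So, uniformly on $\Theta$,
$$E_\vartheta\Phi(\bar Z)=\sum_{s=0}^9k^{-s}(A_s\Phi)(\vartheta)+O(k^{-10}),\qquad A_0\Phi=\Phi(E_\vartheta Z), \tag{A2}$$
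where each $A_s\Phi$ is smooth and does not depend on $k$.

Let $\chi$ be a smooth cut-off with compact support in $\mathbb R\times(0,\infty)$ that equals $1$ on $\Theta$. For a smooth $\phi$, define $\Phi_0,\dots,\Phi_9\in C_c^\infty(\mathbb R^2)$ by
$$\Phi_0\circ\rho=\chi\phi,\qquad\Phi_s\circ\rho=-\chi\sum_{r=1}^sA_r\Phi_{s-r},$$
and set $\hat\phi=\sum_{s=0}^9k^{-s}\Phi_s(\bar R)$. In (A2), the terms of orders $k^{-1},\dots,k^{-9}$ cancel on $\Theta$, which gives the bias bound in (3). The other two bounds hold because the $\Phi_s$ are bounded and Lipschitz. For regular $\phi$, apply this construction to each coefficient.

Finally, $D=k(\hat\ell-\bar L)$ and $TD+T^2/2=k^2\{\hat\ell^2-(\hat\ell-\bar L)^2\}/2$. Both $\hat\ell^2$ and $(\hat\ell-\bar L)^2$ are polynomials in $1/k$ to whose coefficients (A2) applies. In the expansion of $E(\hat\ell-\bar L)^2$, the constant term vanishes on $\Theta$. This gives (4). ∎

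Now fix $f\in\mathcal L(M)$, a large $m$, and $0\le\theta\le m^{-1/2}\log m$. Then $\theta k^2\le1$. Extend $f$ by $f(1)$ to $[1,\infty)$, and extend the sequence $X_j$ accordingly with independent errors. Put
$$G(j)=\int_j^mf(s/m)e^{\mathrm i\theta s}\,ds.$$
Integration by parts gives $\theta|G(j)|\le3M$ for $0\le j\le m$.

For a block that starts at $j$, define
$$U=We^{-\mathrm i\theta T}=e^{\mathrm i\theta D+\theta^2k\hat v/2},$$
$$\zeta=(U-1)G(j)+e^{\mathrm i\theta j}\Big\{Y-U\int_0^Tf\Big(\frac{j+s}m\Big)e^{\mathrm i\theta s}ds\Big\}.$$
Let $E_j$ denote expectation when $X_j,X_{j+1},\dots$ have their original independent laws, except that $X_j$ is conditioned to be positive.

Consecutive disjoint pairs of cells independently produce a start with probability bounded below. Hence, under $E_j$ and in every frozen model with $\vartheta\in\Theta$,
$$P(T>y)\le e^{-cy}\qquad\text{for }y\ge C_0k. \tag{A3}$$

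**Lemma A.5.** *Let $\delta_m=k^2(\log m)^2/m$. For $j<m$, we have $|E_j\zeta|\le Ck\delta_m$ and $E_j|\zeta|^2\le Ck$.*

*Proof.* Put $\mu=f(j/m)$, and let $\zeta^\circ$ be $\zeta$ with $f((j+s)/m)$ replaced by $\mu$ in the displayed integral. Then
$$|\zeta-\zeta^\circ|\le CT^2/m,\qquad|\zeta^\circ|\le C(k+T).$$

Compare $E_j$ with the frozen model $\vartheta=(\mu,\sigma)$. Since $\int|p'|<\infty$, the laws of $X_{j+s}$ differ in total variation by at most $Cs/m$. The laws of the first $C_0k+1$ cells thus differ by at most $Ck^2/m$. By (A3), the first and second moments of $\zeta^\circ$ differ by $O(k^3/m)$ and $O(k^4/m)$. It remains to bound these moments in the frozen model.

There, $E_\vartheta D=O(k^{-9})$ and $E_\vartheta|D|^s=O(k^{s/2})$. Expanding the exponential and using (3) and (4),
$$E_\vartheta U-1=\mathrm i\theta E_\vartheta D-\tfrac12\theta^2E_\vartheta(D^2-k\hat v)+O(\theta^3k^{3/2})=O(\theta k^{-8}+\theta^3k^{3/2}).$$
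Also $E_\vartheta|U-1|^2\le C\theta^2k$.

Next, expanding the integrand gives
$$U\int_0^Te^{\mathrm i\theta s}ds=T+\mathrm i\theta(TD+T^2/2)+O(\theta^2(k+T)^3).$$
By (3), (4) and the definition of $Y$, the difference $Y-\mu U\int_0^Te^{\mathrm i\theta s}ds$ has mean $O(k^{-8}+\theta^2k^3)$. Its second moment is $O(k+\theta^2k^4)=O(k)$.

Since $\theta|G(j)|\le3M$, we obtain
$$|E_\vartheta\zeta^\circ|\le C(k^{-8}+\theta^2k^3),\qquad E_\vartheta|\zeta^\circ|^2\le Ck.$$
The lemma follows because $k^{10}\ge m$ and $\theta^2\le(\log m)^2/m$. ∎

**Lemma A.6.** *There are constants $C,C_1>0$ such that, for large $m$ and $\theta=\pi l/m\le m^{-1/2}\log m$,*
$$\Big|\frac{ES(\theta)}m-\int_0^1f(t)e^{\mathrm i\pi lt}dt\Big|^2\le Ce^{C_1l^2/m}\delta_m^2,\qquad\operatorname{Var}\frac{S(\theta)}m\le\frac{Ce^{C_1l^2/m}}m.$$

*Proof.* Let $\tau_0$ be the first start, and let block $b$ occupy the cells $\tau_{b-1},\dots,\tau_b-1$. Put $\beta=\min\{b\ge0:\tau_b\ge m\}$. The completely observed blocks are those with $1\le b<\beta$. Every cycle has at least two cells, so $\beta\le b_*=\lceil m/(2k)\rceil$.

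Define $N_b=e^{-\mathrm i\theta\tau_b}\prod_{r\le b}W_r$, so that $N_b=N_{b-1}U_b$. For $b\le b_*$, we have $|N_b|\le\Omega:=e^{C\theta^2m}$. The definition of $\zeta_b$ gives the identity
$$N_bG(\tau_b)-N_{b-1}G(\tau_{b-1})+Y_b\prod_{r<b}W_r=N_{b-1}\zeta_b.$$
Summing over $1\le b\le\beta$ yields
$$S(\theta)-G(0)=\sum_{b=1}^{b_*}1_{\{\tau_{b-1}<m\}}N_{b-1}\zeta_b+\mathcal B, \tag{A4}$$
where
$$\mathcal B=N_0G(\tau_0)-G(0)-N_\beta G(\tau_\beta)-1_{\{\beta\ge1\}}Y_\beta\prod_{r<\beta}W_r.$$

We have $|N_0G(\tau_0)-G(0)|\le4M\tau_0$, $|G(\tau_\beta)|\le M(\tau_\beta-m)$ and $|Y_\beta|\le Ck$. The overshoot $\tau_\beta-m$ is at most the waiting time from $m$ for $k$ starts. The argument for (A3) therefore gives $E|\mathcal B|^2\le C\Omega^2k^2$.

Let $\mathcal F_b$ be generated by $\tau_b$ and $X_0,\dots,X_{\tau_b-1}$. Then $N_b$ and $\zeta_b$ are $\mathcal F_b$-measurable. The event $\{\tau_{b-1}=j\}$ is the intersection of $\{X_j>0\}$ with an event determined by earlier cells. On this event, the conditional law of the future given $\mathcal F_{b-1}$ is that of $E_j$.

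By Lemma A.5, the sum in (A4) is the sum of two parts:

- a martingale with second moment at most $C\Omega^2b_*k\le C\Omega^2m$;
- a predictable part bounded by $C\Omega b_*k\delta_m\le C\Omega m\delta_m$.

Now $G(0)/m=\int_0^1f(t)e^{\mathrm i\pi lt}dt$, $k\le m\delta_m$ and $m\delta_m^2\le C$. Both bounds follow. ∎

### A.3. A lemma for the lower bound

**Lemma A.7.** *Let $g$ be given by (7). Let $\Delta$ take integer values in $[J,2J]$ and satisfy (8), and let $z$ be an independent standard Gaussian vector. The laws of the two vectors*
$$\big(\pm g((\Delta+j)/m)+z_j\big)_{0\le j<N}$$
*are at total variation distance $O(m^{-c_0A'/4})$, uniformly over such $\Delta$.*

*Proof.* For $J\le s\le2J$, the indices $s,\dots,s+N-1$ cover the support of $j\mapsto g(j/m)$. Thus $\sum_{j<N}g((s+j)/m)^2$ does not depend on $s$. Put $Z(s)=\sum_{j<N}g((s+j)/m)z_j$. The Gaussian likelihood ratio shows that the distance is at most
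$$E_z|E_\Delta\sinh Z(\Delta)|.$$

Write $b(t)=\int e^{\mathrm i\omega t}\hat b(\omega)\,d\omega$ and $\hat z(y)=\sum_{j<N}z_je^{\mathrm iyj}$. Then
$$Z(s)=\int_{\mathbb R}e^{\mathrm iys}\mathcal G(y)\hat z(y)\,dy,\qquad\mathcal G(y)=\frac{\hat b(m(y-\theta))+\hat b(m(y+\theta))}{4\theta}.$$
Let $\Xi=\int|\mathcal G\hat z|$. We have $\int|\mathcal G|\le Cm^{-1/2}$, and the real and imaginary parts of $\hat z(y)$ are centred Gaussians of variance at most $m$. Jensen's inequality gives $Ee^{t\Xi}\le C_t$ for every $t>0$.

Let $Z_0$ be the part of the integral over $\{y:\big||y|-\theta\big|\le m^{-3/4}\}$. Let $\Xi_1$ be the integral of $|\mathcal G\hat z|$ over the complement. Since $\hat b$ decays rapidly, $E\Xi_1^2=O(m^{-r})$ for every $r$. Moreover,
$$|\sinh Z-\sinh Z_0|\le\Xi_1e^\Xi.$$

Consider an odd integer $d\le m^{1/4}$. Every frequency in $Z_0^d$ lies within $m^{-1/2}$ of an odd multiple of $\theta$, and has absolute value at most $2m^{1/4}\theta$. For large $m$, its absolute value therefore lies in $[\theta/2,\pi]$. By (8),
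$$|E_\Delta Z_0(\Delta)^d|\le\Xi^de^{-c_0m\theta^2/4}.$$
The terms of the series for $\sinh Z_0$ with $d>m^{1/4}$ sum to at most $2^{-m^{1/4}}e^{2\Xi}$ in absolute value. Altogether,
$$|E_\Delta\sinh Z(\Delta)|\le\Xi_1e^\Xi+m^{-c_0A'/4}e^\Xi+2^{-m^{1/4}}e^{2\Xi}.$$
Taking expectations and applying the Cauchy–Schwarz inequality to the first term completes the proof. ∎
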